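# A SHORT PROOF OF CONVERGENCE FOR THE ROBBINS-MONRO PROCEDURE WITH ERRORS IN BOTH VARIABLES

Claude

*Autonomous unpublished manuscript*

Dupač and Král proved that the one-dimensional RM procedure converges with probability 1 and in mean-square despite symmetric errors in the $x$-levels, provided that the error variances are bounded and the regression function is odd about its root, is strictly increasing and has linearly bounded increments. In Section 2 both conclusions are derived from one pathwise bound and Doob's inequality. Their results on errors that decrease to zero are recovered in Section 3.

**0. Introduction.** The main theorem of Dupač and Král ([5], Theorem 2.1) concerns a Robbins-Monro (RM) procedure in which every experiment is run at a randomly displaced level. Their proof averages the regression function over the displacement and leaves the convergence itself to Dvoretzky's theorem [6]. Here the convergence is proved directly. The mean step obeys a pair of one-sided inequalities, and these keep their form when the accumulated noise is added to both sides. One induction then bounds the whole future of the process, so that the two modes of convergence need no separate arguments. Section 2 contains the entire proof, followed by a comparison with earlier ones, of which that of Derman and Sacks [3] is the closest. Sections 3 and 4 are by-products: they prove the remaining theorems of [5] and Dvoretzky's theorem.

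**1. Assumptions and notation.** The model is that of [5]. A measurable function $M$ on the real line $R$ has a single root $\theta$. The errors $U_x$ and $V_x$, $x\in R$, have mean zero, and their distributions depend measurably on $x$. Starting from $x_1$ with $Ex_1^2<\infty$, put

$$x_{n+1}=x_n-a_n\bigl(M(x_n+u_n)+v_n\bigr), \tag{1.1}$$

where the constants $a_n>0$ satisfy $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Write $\mathcal F_n$ for the $\sigma$-field generated by $x_1$ and the $u_k,v_k$ with $k<n$. Given $\mathcal F_n$, the error $u_n$ is distributed as $U_{x_n}$. Given $\mathcal F_n$ and $u_n$, the error $v_n$ is distributed as $V_{x_n+u_n}$.

We write $\|X\|=(EX^2)^{1/2}$ and $t^+=\max(t,0)$. The letter $C$, with or without a subscript, is a positive constant. In all proofs the origin is moved so that $\theta=0$.

Random variables $e_n$ are *martingale differences* if $e_n$ is $\mathcal F_{n+1}$-measurable and $E(e_n\mid\mathcal F_n)=0$. The only martingale theorem we use is Doob's inequality ([4], Chapter VII, Theorem 3.4): for square-integrable martingale differences,

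$$\Bigl\|\,\sup_{n\ge m}|e_m+\cdots+e_n|\,\Bigr\|\le 2\Bigl(\sum_{k\ge m}Ee_k^2\Bigr)^{1/2}. \tag{1.2}$$

Convergence will be proved in the form

$$E\sup_{k\ge n}(x_k-\theta)^2\to0\qquad(n\to\infty). \tag{1.3}$$

This contains mean-square convergence. Since the supremum is nonincreasing in $n$, it also gives convergence with probability 1.

**2. Case of irreducible errors.** The hypotheses below are exactly those of [5], Theorem 2.1.

THEOREM 2.1. *In the model of Section 1, assume that for all $x,y\in R$*

(2.1) $M(\theta+x)=-M(\theta-x)$;

(2.2) $M(x)<M(y)$ *whenever* $x<y$;

(2.3) $|M(y)-M(x)|\le C_1+C_2|y-x|$;

(2.4) $U_x$ *and* $-U_x$ *have the same distribution;*

(2.5) $\operatorname{Var}U_x\le C_3$ *and* $\operatorname{Var}V_x\le C_4$.

*Then* (1.3) *holds. In particular, $x_n\to\theta$ with probability* 1 *and in mean-square.*

PROOF. The function $M^*(x)=EM(x+U_x)$ is finite and measurable. Split (1.1) as $x_{n+1}=T_n-e_n$, where

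$$T_n=x_n-a_nM^*(x_n),\qquad e_n=a_n\bigl(M(x_n+u_n)-M^*(x_n)+v_n\bigr).$$

We shall check two facts and then deduce (1.3) from them alone.

(A) Each $x_n$ is square-integrable, and the $e_n$ are martingale differences with $\sum Ee_n^2<\infty$.

(B) For every $\varepsilon>0$ there are constants $\gamma_n\ge0$ with $\sum\gamma_n=\infty$ such that, from some nonrandom index on and for both signs,

$$\pm T_n\le\max(\varepsilon,\ \pm x_n-\gamma_n).$$

*Proof of* (A). As $M$ grows at most linearly, (1.1) and (2.5) give $Ex_n^2<\infty$ by induction. Also

$$\operatorname{Var}M(x+U_x)\le E\bigl(M(x+U_x)-M(x)\bigr)^2\le2C_1^2+2C_2^2C_3.$$

Since $E(v_n\mid\mathcal F_n,u_n)=0$, we get $E(e_n\mid\mathcal F_n)=0$ and $Ee_n^2\le(2C_1^2+2C_2^2C_3+C_4)a_n^2$.

*Proof of* (B). By (2.1) and (2.4),

$$M^*(x)=\tfrac12E\{M(U_x+x)-M(U_x-x)\}. \tag{2.6}$$

By (2.5) there is an $L$ with $P(|U_x|\le L)\ge\frac12$ for all $x$. Cover $[-L,L]$ by finitely many closed intervals of length $\varepsilon$, and let $4c>0$ be the least of the increments of $M$ over them. If $|x|>\varepsilon$ and $|U_x|\le L$, the interval with endpoints $U_x\pm x$ contains one of these intervals. Thus (2.6), (2.2) and (2.3) give

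$$\operatorname{sign}M^*(x)=\operatorname{sign}x,\qquad |M^*(x)|\le C_1+C_2|x|,\qquad |M^*(x)|\ge c\ \text{ if }\ |x|>\varepsilon. \tag{2.7}$$

As soon as $a_nC_1\le\varepsilon$ and $a_nC_2\le1$, it follows that

$$\pm\bigl(x-a_nM^*(x)\bigr)\le\max(\varepsilon,\ \pm x-ca_n),\qquad x\in R. \tag{2.8}$$

Indeed, $x-a_nM^*(x)$ is at most $x-ca_n$ if $x>\varepsilon$, at most $\varepsilon$ if $0\le x\le\varepsilon$, and at most $a_nC_1+(1-a_nC_2)x\le\varepsilon$ if $x<0$. The lower sign follows because $-M^*(-x)$ also satisfies (2.7). This proves (B) with $\gamma_n=ca_n$.

*Deduction of* (1.3). Fix $\varepsilon$ and any $m$ beyond the index in (B). For $n\ge m$ put

$$S_n=\sum_{k=m}^{n-1}e_k,\qquad \Gamma_n=\sum_{k=m}^{n-1}\gamma_k,\qquad S=\sup_{n\ge m}|S_n|.$$

Add $\pm S_n$ to the two inequalities in (B). Since $T_n+S_n=x_{n+1}+S_{n+1}$, they combine into

$$|x_{n+1}+S_{n+1}|\le\max(\varepsilon+S,\ |x_n+S_n|-\gamma_n).$$

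By induction, $|x_n+S_n|\le\max(\varepsilon+S,\ |x_m|-\Gamma_n)$. As $\Gamma_n$ is nondecreasing,

$$\sup_{k\ge n}|x_k|\le\varepsilon+2S+(|x_m|-\Gamma_n)^+. \tag{2.9}$$

The last term tends to zero as $n\to\infty$ and is dominated by $|x_m|$, so its norm tends to zero. By (1.2),

$$\limsup_{n\to\infty}\Bigl\|\sup_{k\ge n}|x_k|\Bigr\|\le\varepsilon+4\Bigl(\sum_{k\ge m}Ee_k^2\Bigr)^{1/2}.$$

Let $m\to\infty$ and then $\varepsilon\to0$. □

REMARK 2.1. The function $M^*$, the variance bound and the passage through (2.6) to (2.7) come from [5]. Recursive bounds involving a maximum are due to Dvoretzky [6]. Arguing along sample paths goes back to Blum [1], Wolfowitz [12], and Derman and Sacks [3]. Moving the noise into the iterate is also a familiar device; compare the perturbed state method in [9]. The simplification comes from keeping the signs in (B). Dvoretzky's condition bounds $|T_n|$ in terms of $|x_n|$, so it allows a jump from $x_n$ almost to $-x_n$ and is not stable under adding $S_n$. The signed inequalities are stable, and they lead to the square-integrable majorant (2.9).

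REMARK 2.2. Vajjha et al. [11] review the proofs of Dvoretzky's theorem, listing also his later paper [7] (which we have not examined), and select that of [3] as the shortest. It is still the model in [8]. To reach Theorem 2.1 that way, one constructs auxiliary null sequences that bring the RM step into Dvoretzky's form, and another that dominates the noise by the Borel-Cantelli lemma. One then applies the martingale convergence theorem and a lemma on numerical recursions. The outcome is convergence with probability 1, and the mean-square assertion remains to be proved.

The other standard route is the almost-supermartingale theorem of Robbins and Siegmund [10]. It too leaves the mean-square assertion to a further argument, such as uniform integrability of $x_n^2$, because $M$ may be bounded and then $xM^*(x)\ge Cx^2$ fails. The proof above needs none of these steps.

**3. Case of reducible errors.** Now let $u_n$, given $\mathcal F_n$, be distributed as $U_{n,x_n}$, where each family $U_{n,x}$ is centered and measurable in $x$ as before. No oddness or symmetry is assumed. The first result contains Theorem 3.1 of [5].

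THEOREM 3.1. *Assume that for all $x\in R$, $n\ge1$ and $\eta>0$*

(3.1) $|M(x)|\le C_5+C_6|x|$;

(3.2) $\sup_{y<\theta-\eta}M(y)<0<\inf_{y>\theta+\eta}M(y)$;

(3.3) $|U_{n,x}|\le K_n^{-1}$, *where* $0<K_n\nearrow\infty$;

(3.4) $\operatorname{Var}V_x\le C_7$.

*Then* (1.3) *holds.*

PROOF. Take $T_n=x_n-a_nM(x_n+u_n)$ and $e_n=a_nv_n$. Then (A) holds as before. This time $M$ itself has the properties (2.7), with other constants, and hence satisfies (2.8) for large $n$. Put $x=x_n+u_n$ there and subtract $\pm u_n$:

$$\pm T_n\le\max(\varepsilon+K_n^{-1},\ \pm x_n-ca_n).$$

As $\varepsilon$ is arbitrary, (B) holds. □

Moving the noise into the iterate also yields the rates in [5]. Regard $K_n$ as the cost of the $n$th experiment, and put $N=K_1+\cdots+K_n$ and $B_N=E(x_n-\theta)^2$. The cases $j=1$ and $j=2$ below give Theorems 3.2 and 3.3 of [5].

THEOREM 3.2. *Let $a_n=a/n$ and $K_n=C_8n^\alpha$ with $\alpha>0$. Assume* (3.4), $\operatorname{Var}U_{n,x}\le K_n^{-1}$ *for all $n$ and $x$, and*

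$$\frac1{2a}<C_9\le\frac{M(y)-M(x)}{y-x}\le C_{10},\qquad x\ne y.$$

*Let $j=1$, or let $j=2$ and assume also that $M''$ exists and is bounded. Then*

$$B_N=O\bigl(N^{-\min(j\alpha,1)/(1+\alpha)}\bigr). \tag{3.5}$$

*For each $j$ and $\alpha$ this order is attained by some $M$, $U_{n,x}$, $V_x$ that satisfy the assumptions with suitable $C_7,C_9,C_{10}$. In this sense $\alpha=1/j$, which gives $B_N=O(N^{-j/(j+1)})$, is the only optimal choice.*

PROOF. Put $\lambda=aC_9$ and $p=\frac12\min(j\alpha,1)<\lambda$. Define $e_n$ as in Section 2, with $M_n^*(x)=EM(x+U_{n,x})$ in place of $M^*$. The $e_n$ are orthogonal and $Ee_n^2=O(n^{-2})$, so $r_n=\sum_{k\ge n}e_k$ exists in mean-square and $\|r_n\|=O(n^{-1/2})$. The bias $d_n=M_n^*(x_n)-M(x_n)$ satisfies $|d_n|\le CK_n^{-j/2}$. This follows from the Lipschitz bound if $j=1$, and from Taylor's formula and $EU_{n,x}=0$ if $j=2$.

Write $M(x_n)=Q_nx_n$ with $C_9\le Q_n\le C_{10}$, and let $z_n=x_n-r_n$. Then

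$$z_{n+1}=(1-a_nQ_n)z_n-a_n(Q_nr_n+d_n).$$

Fix an integer $m\ge aC_{10}$. For $n\ge m$ the triangle inequality gives

$$\|z_{n+1}\|\le(1-\lambda/n)\|z_n\|+C_{11}n^{-1-p},$$

a recursion of the type studied by Chung [2]. Choose $D\ge C_{11}/(\lambda-p)$ with $\|z_m\|\le Dm^{-p}$. If $\|z_n\|\le Dn^{-p}$, then $\|z_{n+1}\|\le Dn^{-p}(1-p/n)\le D(n+1)^{-p}$. Hence $\|x_n\|=O(n^{-p})$. This is (3.5), because $N$ has the exact order $n^{1+\alpha}$.

For sharpness when $j\alpha\ge1$, take $M(x)=x/a$, $U_{n,x}=0$, and $V_x=\pm1$ with equal probabilities. Then $x_{n+1}=-a(v_1+\cdots+v_n)/n$, so $Ex_{n+1}^2=a^2/n$.

When $j\alpha<1$ we adapt the example in [5]. Take $V_x=0$, and $U_{n,x}=\pm\delta_n$ with equal probabilities, where $\delta_n=K_n^{-1/2}$. Let $M(x)=(x-h(x))/a$, with $h(x)=|x|/3$ if $j=1$ and $h(x)=(\sqrt{1+x^2}-1)/3$ if $j=2$. The assumptions hold with $C_9=2/(3a)$ and $C_{10}=4/(3a)$. Since $h$ is even and convex, $Eh(x+U_{n,x})\ge h(\delta_n)$, and (1.1) gives

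$$nEx_{n+1}\ge(n-1)Ex_n+h(\delta_n).$$

Summing, and using that $h(\delta_n)$ decreases, we find $\|x_{n+1}\|\ge Ex_{n+1}\ge h(\delta_n)\ge Cn^{-j\alpha/2}$. □

**4. Generalization.** The jumps across the root that (B) excludes can be removed by reflection. This gives Dvoretzky's theorem [6] in its basic form, for real variables and nonrandom bounds.

THEOREM 4.1. *Let $\mathcal F_n$ be any increasing sequence of $\sigma$-fields, and let $x_{n+1}=T_n-e_n$ with $x_n$ and $T_n$ real and $\mathcal F_n$-measurable. Assume that $Ex_1^2<\infty$, that the $e_n$ are martingale differences with $\sum Ee_n^2<\infty$, and that*

$$|T_n-\theta|\le\max\bigl(\alpha_n,\ (1+\beta_n)|x_n-\theta|-\gamma_n\bigr)$$

*for nonnegative constants with $\alpha_n\to0$, $\sum\beta_n<\infty$ and $\sum\gamma_n=\infty$. Then* (1.3) *holds.*

PROOF. Each $x_n$ is square-integrable, by induction. As in [3], we multiply the noise by signs that are determined by the past. Let $s_n=-1$ if $x_nT_n<0$, and $s_n=1$ otherwise. Put $q_1=1$ and $q_{n+1}=s_nq_n/(1+\beta_n)$. Then $q_{n+1}$ is $\mathcal F_n$-measurable and $q\le|q_n|\le1$, where $q=\prod(1+\beta_k)^{-1}>0$.

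The variables $x_n'=q_nx_n$, $T_n'=q_{n+1}T_n$ and $e_n'=q_{n+1}e_n$ satisfy $x_{n+1}'=T_n'-e_n'$ and (A). Moreover,

$$x_n'T_n'\ge0,\qquad |T_n'|\le\max(\alpha_n,\ |x_n'|-q\gamma_n).$$

Whenever $\pm T_n'>0$ we therefore have $\pm x_n'=|x_n'|$, so (B) holds with the constants $q\gamma_n$. Thus (1.3) holds for $x_n'$, and hence for $x_n$, since $|x_n|\le|x_n'|/q$. □
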